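# One module or about √K: a threshold for view-invariant signatures of random 3D objects (and when class-specific modules are needed)

Claude

*Autonomous unpublished manuscript*

## Abstract

A signature is a vector computed from one view of an object. It should change little with the viewpoint and should differ between objects. Poggio et al. argued that, for rotations in depth, this calls for class-specific modules. This paper determines when it does, and how many modules are needed, for objects made of $N$ labelled landmarks. A module may compute any unit vector from a view, and objects may be assigned to modules by any rule. Two random objects of one class may have similarity above a tolerance $\varepsilon$ with probability at most $1/K$.

Part I considers isotropic Gaussian objects under uniformly random orthographic views. A mean similarity $\rho>2/3$ between views of the same object requires $\Omega(\sqrt K)$ modules, provided $\varepsilon$ is small in terms of $\rho$. With a constant depending on the distributions, the bound extends to every ensemble with a density and to perspective cameras in general position.

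Part II shows that the threshold and the exponent are both sharp for standard Gaussian objects with $N\ge c\log^3K$. For fixed $\varepsilon>0$ and large $K$, one module reaches $\rho=2/3$, and $O(\sqrt K\log^7K)$ modules reach any fixed $\rho<1$.

Part III treats Gaussian objects in any dimension, seen through any isotropic family of orthogonal projections. In the same range of $N$, it finds the least entropy of the assignment to modules, to leading order in $\log K$, for all fixed $\rho,\varepsilon\in(0,1)$.

## 1 Summary

The theory of Poggio et al. [1] distinguishes two kinds of transformations. Invariance to a group acting on the image can be learned from arbitrary templates and applied to every object. Rotation in depth does not act on the image, because a view omits one coordinate. For such transformations, Part III of [1] proposes approximate invariance within "nice" classes of objects, and uses it to explain the face, body and word areas of cortex.

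That argument shows that one mechanism works on some classes, and its simulations show failures across classes. It leaves open whether another mechanism could dispense with classes. We allow every mechanism and obtain the following answer for standard Gaussian objects with enough landmarks, under uniform orthographic views.

| Required similarity $\rho$ between views of one object | Least number of modules, at false-match rate $1/K$ and small tolerance |
|---|---|
| $\rho\le 2/3$ | $1$ |
| $2/3<\rho<1$ | $\sqrt K$, up to logarithmic factors |

As the tolerance tends to zero, $o(\sqrt K)$ modules do no better than one. Slightly more than $\sqrt K$ modules give exact invariance on all but a small fraction of the objects.

Part III gives a law for other partially observed transformations. Suppose that a view reveals a fraction $\lambda$ of a Gaussian object, with no preferred direction. The least entropy of the assignment of objects to modules is

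$$
\left(\frac1\lambda\Big(\frac{\rho-\varepsilon}{1-\varepsilon}-\lambda\Big)_++o(1)\right)\log K .
$$

Rotation in depth is the case $\lambda=2/3$.

## 2 Introduction

Unrestricted 3D point sets have no nonconstant exact view invariant. This was shown by Burns, Weiss and Riseman [2], Clemens and Jacobs [3], and Moses and Ullman [4], who also considered recognition functions that make errors. The classical argument joins two objects by a chain in which neighbors share a view. Restricted classes, such as symmetric objects, escape it [4, 5]. So does recognition from several stored views, since the views of an object lie in a small linear space [6].

The account of cortical modules in [1] was developed in [7, 8] through conditions for the transfer of invariance and through simulations. Selectivity has been analyzed for groups acting on the image [9]. To our knowledge, no earlier work finds the best approximate view invariance of an arbitrary selective signature, or the number of classes needed to improve on it.

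The closest mathematical results concern common randomness, where observers of correlated data use a short message to agree on a *discrete* label [10]. Liu, Courtade, Cuff and Verdú [11] bound this process using Brascamp–Lieb inequalities. Our exponent at perfect invariance is the analogue of the rates in that theory, and our class-specific construction uses its idea of random binning. Vector signatures behave differently from labels: they achieve invariance $2/3$ with no message at all. The main task is to show that any fixed improvement costs the full exponent.

### 2.1 Plan of the paper

Part I makes the classical chain of objects into a random walk inside a class and derives the lower bound. Part II constructs the two kinds of module that meet it. Part III uses a separate, information-theoretic argument to handle every tolerance and other transformations. Throughout, sets and maps are Borel and logarithms are natural.

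## 3 Part I: Nice classes must be small

**Summary of Part I.** *Redrawing the coordinate that a view omits leaves that view unchanged. After all three coordinates have been redrawn, the new object is close enough to an independent one for selectivity to apply, unless the class is small. The probability that some coordinate survives $n$ random steps decays like $(2/3)^n$. This is the source of the threshold.*

### 3.1 Objects, signatures and modules

An *object* is a matrix $X\in\mathbb R^{N\times3}$ whose rows are landmarks. It is drawn from an *ensemble* $\mu$. A *pose* is a $3\times2$ matrix $P$ with orthonormal columns, drawn independently of $X$, and the *view* is $XP$. The rendered image of [1, §5.2] carries this information when the landmarks have distinct gray values shared by all objects.

**Definition 1.** A *system with $M$ modules* is a partition of the objects into $M$ classes of positive probability, with a *signature* $\Sigma_C$ for each class $C$. The signature is any map from views to unit vectors in a Euclidean space of any finite dimension. The *similarity* of two signatures is their dot product.

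Write $\mu_C$ for $\mu$ conditioned on $C$. Let $P,P'$ be independent poses, and put
$$F_C(X)=\mathbb E_P\,\Sigma_C(XP).$$

**Definition 2.** The *invariance* of a module, and that of the system, are
$$
\rho_C=\mathbb E\langle\Sigma_C(XP),\Sigma_C(XP')\rangle=\int|F_C|^2\,d\mu_C,
\qquad \rho=\sum_C\mu(C)\rho_C .
$$

**Definition 3.** For $0\le\varepsilon<1$, let
$$
\varphi_C(X,X')=\Pr_{P,P'}\big[\langle\Sigma_C(XP),\Sigma_C(X'P')\rangle>\varepsilon\big].
$$
A module is *$(\varepsilon,K)$-selective* if $\iint\varphi_C\,d\mu_C\,d\mu_C\le1/K$. A system is $(\varepsilon,K)$-selective if all its modules are.

Selectivity thus concerns identification within a class, the task tested in [1, §5.3]. We will use the immediate bound
$$
\langle F_C(X),F_C(X')\rangle\le\varepsilon+\varphi_C(X,X').\tag{1}
$$
The definitions apply unchanged to any other family of views.

### 3.2 The three-step lemma

Let $\nu$ be a law on triples $(x,y,z)$, with density $p$ relative to a product of three probability measures. A *step* of type $a\in\{1,2,3\}$ redraws coordinate $a$ from its conditional law under $\nu$, given the other two. Each step preserves $\nu$ and is reversible.

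**Lemma 1 (three-step lemma).** *Start from $X_0\sim\nu$ and perform a fixed sequence of steps in which all three types occur, ending at $X_n$. For every function $\varphi$ with values in $[0,1]$ and every $\Lambda>0$,*
$$
\mathbb E\,\varphi(X_0,X_n)\le4\Big(\Lambda^2\iint\varphi\,d\nu\,d\nu\Big)^{1/4}+2\,\nu(p>\Lambda).
$$

*Proof.* Two consecutive steps of the same type act as one, so we may merge them. The remaining sequence contains three consecutive distinct types, since otherwise it would alternate between two types. Rename the coordinates so that these steps redraw $z$, then $x$, then $y$.

Write the states before and after the middle step as $(x,y,z)$ and $(x',y,z)$. Put $W=(x,y)$ and $W'=(x',z)$. The first of the three steps retains only $W$, and the third retains only $W'$. Hence, given $(W,W')$, the endpoints are independent. The conditional law of $X_0$ depends only on $W$, and that of $X_n$ only on $W'$.

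It follows that $\mathbb E\varphi(X_0,X_n)=\mathbb E\psi(W,W')$ for a function $0\le\psi\le1$ whose integral against the product of the laws of $W$ and $W'$ is $J=\iint\varphi\,d\nu\,d\nu$.

Let $p_{xy},p_{yz},p_{xz}$ be the marginal densities. Relative to that product of laws, the joint law of $(W,W')$ has density
$$
\frac{p(x,y,z)\,p(x',y,z)}{p_{yz}(y,z)\,p_{xy}(x,y)\,p_{xz}(x',z)} .
$$
Each factor in the numerator exceeds $\Lambda$ with probability $\nu(p>\Lambda)$. Each factor in the denominator is less than $\tau$ with probability at most $\tau$, because it is the density of its own argument relative to a probability measure. Outside these five events the ratio is at most $\Lambda^2/\tau^3$. Therefore
$$
\mathbb E\psi(W,W')\le2\nu(p>\Lambda)+3\tau+\Lambda^2J/\tau^3 .
$$
Take $\tau=(\Lambda^2J)^{1/4}$, or let $\tau\to0$ if $J=0$. □

### 3.3 From the walk to the number of modules

**Definition 4.** A *frame* consists of three poses and coordinates $(x,y,z)$ on the objects, such that the $a$-th view does not depend on the $a$-th coordinate. It also includes a product probability measure in these coordinates, relative to which $\mu$ has a density $h$. A random frame is *fair* if each of its three poses is distributed as $P$.

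**Proposition 1.** *Suppose a fair random frame exists, drawn independently of $X\sim\mu$. Every $(\varepsilon,K)$-selective system with $M$ modules and invariance $\rho$ satisfies, for all $n\ge1$ and $\Lambda>0$,*
$$
\rho^{\,n+1}\le3\Big(\frac23\Big)^n+\varepsilon+4\Big(\frac{\Lambda M}{\sqrt K}\Big)^{1/2}+2\Pr[h(X)>\Lambda].\tag{2}
$$

*Proof.* Fix a class $C$, write $F=F_C$, and work in the space of vector-valued functions in $L^2(\mu_C)$. Then $\|F\|^2=\rho_C$.

For a given frame, let $E_a$ be conditional expectation given the two coordinates other than $a$. The operator $T=(E_1+E_2+E_3)/3$ is positive semidefinite. The signature $f_a$ of the $a$-th view satisfies $E_af_a=f_a$ and $\|f_a\|=1$, so
$$
\langle F,TF\rangle=\frac13\sum_a\|E_aF\|^2\ge\frac13\sum_a\langle F,f_a\rangle^2 .
$$
Since the frame is fair, $\langle F,f_a\rangle$ has mean $\rho_C$. Hence $\mathbb E\langle F,TF\rangle\ge\rho_C^2$. Apply Jensen's inequality first to the spectral measure of $T$ and then to the frame. If $\rho_C>0$, this gives
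$$
\mathbb E\langle F,T^nF\rangle\ge\rho_C\,\mathbb E\big(\langle F,TF\rangle/\rho_C\big)^n\ge\rho_C^{\,n+1}.
$$
The resulting bound also holds when $\rho_C=0$.

On the other hand, $\langle F,T^nF\rangle=\mathbb E\langle F(X_0),F(X_n)\rangle$ for a walk under $\mu_C$ whose $n$ types are independent and uniform. Some type is missing with probability at most $3(2/3)^n$, and in that case we bound the dot product by $1$.

Otherwise use (1) and Lemma 1, with $p=h\mathbf 1_C/\mu(C)$ and with $\Lambda/\mu(C)$ in place of $\Lambda$. Averaging over the frame gives
$$
\rho_C^{\,n+1}\le3\Big(\frac23\Big)^n+\varepsilon+4\Big(\frac{\Lambda}{\mu(C)\sqrt K}\Big)^{1/2}+2\Pr[h(X)>\Lambda\mid X\in C].\tag{3}
$$
Multiply by $\mu(C)$ and sum over the classes. Jensen's inequality and $\sum_C\mu(C)^{1/2}\le M^{1/2}$ yield (2). □

For $2/3<\rho\le1$, let $n$ be the least positive integer with $3(2/3)^n\le\rho^{n+1}/4$, and define
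$$
\varepsilon_\rho=\rho^{n+1}/4 .
$$

**Theorem 1.** *Let $X=\bar X+AZ$, where $\bar X$ is any fixed object, $A$ is any $N\times N$ matrix, and $Z$ has independent standard Gaussian entries. Let poses be uniform, and let $\rho>2/3$ and $\varepsilon\le\varepsilon_\rho$. Every $(\varepsilon,K)$-selective system with invariance at least $\rho$ has*
$$
M\ge\frac{\varepsilon_\rho^2}{16}\sqrt K .
$$

*Proof.* Let $R$ be a uniform rotation, and let $x,y,z$ be the columns of $XR$. Obtain the $a$-th pose by deleting column $a$ of $R$. This frame is fair. For each fixed $R$ the three columns are independent, so we can take $h=1$. Inequality (2) with $\Lambda=1$ gives $4(M/\sqrt K)^{1/2}\ge\varepsilon_\rho$. □

### 3.4 Other ensembles and perspective

A *camera* is a $3\times4$ matrix of rank three acting on homogeneous coordinates. Its kernel is a point of projective space, called its *center*. The view is the list of the $N$ image points. This covers both perspective and orthographic projection.

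**Theorem 2.** *Fix an absolutely continuous ensemble on $\mathbb R^{N\times3}$. Fix a distribution of cameras under which three independent centers are almost surely not collinear in projective space. For each $\rho>2/3$ there is $c>0$, depending on $\rho$ and the two distributions, with the following property. If $\varepsilon\le\varepsilon_\rho$, every $(\varepsilon,K)$-selective system with invariance at least $\rho$ has $M\ge c\sqrt K$.*

*Proof.* Draw three cameras independently. Represent their centers by unit vectors $c_1,c_2,c_3\in\mathbb R^4$, and complete these to a basis with a unit normal $c_4$. Outside one plane, each point of space is uniquely of the form
$$[xc_1+yc_2+zc_3+c_4].$$
Use these coordinates for every landmark. Camera $a$ annihilates $c_a$, so its view does not depend on coordinate $a$.

The change of coordinates is a diffeomorphism outside null sets. In the new coordinates, $\mu$ therefore has an almost surely finite density $h$ relative to standard Gaussian measure. This defines a fair frame. Choose $\Lambda$ with $2\Pr[h(X)>\Lambda]\le\varepsilon_\rho$. Then (2) gives the claim with $c=\varepsilon_\rho^2/(16\Lambda)$. □

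**Remarks**

- **Similar shape is not sufficient.** In Theorem 1, take $A=\sigma I$ with $\sigma$ tiny. Nearly all objects then satisfy the condition of close depths in [1, eq. (42)], yet the bound does not depend on $\sigma$. Shrinking this ensemble reduces the differences between individuals as much as it reduces the errors in depth.
- **Other metrics.** Suppose signatures lie in an arbitrary metric space, and all views of each object in $C$ have signatures within distance $1$. Suppose views of independent objects of $C$ come within distance $4$ with probability at most $1/K$. The endpoints of a three-step walk always come within distance $4$. In the setting of Theorem 1, Lemma 1 then gives $\mu(C)\le16/\sqrt K$.

## 4 Part II: Two kinds of module meet the bound

**Summary of Part II.** *A generic signature has invariance at least $2/3$ on every object of full rank. Random templates, pooled and then thresholded, give exact invariance on classes of probability about $1/\sqrt K$.*

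For later use we work in general dimensions $d>k\ge1$. From now on, $X$ is a standard Gaussian $N\times d$ matrix with $N\ge d$. The pose is a random $d\times k$ matrix with orthonormal columns. Put $\lambda=k/d$. For matrices, $\|\cdot\|$ denotes the Frobenius norm.

### 4.1 A generic module

Let $\Pi_Y$ be the orthogonal projector onto the column space of a view $Y$, and put $\Sigma_0(Y)=\Pi_Y/\sqrt k$. This signature rests on the observation of Ullman and Basri [6] that all views of an object lie in its column space.

**Proposition 2.** *On any class $C$, the signature $\Sigma_0$ has invariance at least $\lambda$. It is $(\varepsilon,K)$-selective whenever*
$$
2k^2e^{-\varepsilon N/(2k)}\le\mu(C)^2/K .
$$

*Proof.* For $X$ of full rank, the symmetric matrix $\mathbb E_P\Pi_{XP}$ has trace $k$ and rank at most $d$. Its squared norm is therefore at least $k^2/d$, so $|F_C(X)|^2\ge\lambda$.

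For two independent objects from the whole ensemble, apply Gram–Schmidt to each view. A similarity above $\varepsilon$ requires one of the $k^2$ dot products between the two bases to have square above $\varepsilon/k$. Each is a dot product of independent uniform unit vectors in $\mathbb R^N$. By the spherical cap bound, each such event has probability at most $2e^{-\varepsilon N/(2k)}$. Conditioning both objects on $C$ costs a factor of at most $\mu(C)^{-2}$. □

### 4.2 Class-specific modules

**Proposition 3.** *Fix $d,k$ and $0<\eta<1$. There is a constant $c$ such that the following holds for large $K$ and all $N\ge c\log^3K$. For an integer*
$$M=K^{(d-k)/k}(\log K)^{O(1)},$$
*there are at most $M$ disjoint classes such that:*

1. *their total probability is at least $1-\eta$;*
2. *each has probability between $\eta/(4M)$ and $c/M$;*
3. *each has a $(0,K)$-selective signature that takes a single value on all views of any one of its objects.*

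*For $(d,k)=(3,2)$ one has $M\le c\sqrt K\log^7K$.*

*Proof.* Let $s$ be a large parameter, to be chosen at the end. A *template* is a standard Gaussian $N\times d$ matrix $T$. Put $Z=T^{\mathsf T}X/\sqrt N$. We say that $T$

- *matches* $X$ if the least singular value of $Z$ is at least $\sqrt s$;
- *disturbs* $X$ if $\|Z\|^2\ge ks$;
- *fires* on a view $Y$ if $\|T^{\mathsf T}Y\|^2\ge ksN$.

Since $k\,\sigma_{\min}(Z)^2\le\|ZP\|^2\le\|Z\|^2$, a matching template fires on every view of $X$. A template that does not disturb $X$ fires on none.

*Probabilities.* For a standard Gaussian $d\times d$ matrix, the squared singular values have joint density proportional to
$$
\prod_iu_i^{-1/2}e^{-u_i/2}\prod_{i<j}|u_i-u_j|
$$
[12]. Substitute $u_i=s+t_i$. The probability that all of them exceed $s$ is then seen to be within constant factors of
$$
a=s^{-d/2}e^{-ds/2}.
$$
The squared norm is chi-square with $d^2$ degrees of freedom. It exceeds $ks$ with probability $O(b)$, where
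$$
b=s^{d^2/2-1}e^{-ks/2}.
$$

Call an $N\times d$ matrix *round* if its squared singular values lie in $[N(1-1/s),N(1+1/s)]$. Suppose one of $T,X$ is fixed and round, and the other is standard Gaussian. Then $Z$ is a standard Gaussian matrix multiplied on one side by a matrix with squared singular values in $[1-1/s,1+1/s]$. This changes the two thresholds by only $O(1)$. Hence, for a constant $c_0$,
$$
a/c_0\le\Pr[\text{match}]\le c_0a,\qquad\Pr[\text{disturb}]\le c_0b.\tag{4}
$$

*The classes.* Give each of $M$ modules $B$ independent templates, where
$$
B=\Big\lfloor\frac{\eta}{4c_0b}\Big\rfloor,\qquad M=\Big\lceil\frac{c_0\log(4/\eta)}{aB}\Big\rceil .
$$
A module *serves* $X$ if one of its templates matches $X$ and none of its other templates disturbs $X$.

Fix a round $X$. The probability that none of the $MB$ templates matches it is at most $\eta/4$. Condition on the index of the first matching template. Matching implies disturbing, so conditioning the earlier templates not to match can only lower their chance of disturbing. Another template of the same module therefore disturbs $X$ with probability at most $Bc_0b\le\eta/4$. Thus $X$ is unserved with probability at most $\eta/2$.

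The singular values of a standard Gaussian $N\times d$ matrix lie within $\sqrt d+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [13]. Also $MB=e^{O(s)}$. If $N$ is at least a large multiple of $s^3$, all templates are therefore round with probability at least $9/10$, and $X$ is round with probability at least $1-\eta/10$.

The unserved objects have expected measure at most $3\eta/5$. By Markov's inequality, their measure is at most $3\eta/4$ with probability at least $1/5$. We can thus fix round templates for which this holds.

Assign each served object to the first module that serves it, and discard classes of probability below $\eta/(4M)$. This gives property 1 and the lower bound in property 2. By (4), each class has probability at most $Bc_0a=O(1/M)$.

*The signatures.* A module outputs the basis vector $e_j$ when its $j$-th template is the only one that fires. Otherwise it outputs $e_1$. On an object of its class, it always outputs the index of the matching template. Two independent objects of the class have nonzero similarity only if the same template matches both. By (4), this has probability at most
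$$
\frac{c_0a}{\eta/(4M)}\le c_1b
$$
for a constant $c_1$.

Choose the large solution $s$ of $c_1b=1/K$. Then $s=O(\log K)$, and $M$ is of order
$$b/a=K^{(d-k)/k}(\log K)^{O(1)}.$$
For $(d,k)=(3,2)$, we have $b/a=s^5e^{s/2}$ and $e^s=c_1Ks^{7/2}$. Hence $M=O(\sqrt K\,s^{27/4})$. □

### 4.3 One module or about √K

**Theorem 3.** *Consider standard Gaussian 3D objects and uniform orthographic poses. Let $M^*$ be the least number of modules in an $(\varepsilon,K)$-selective system with invariance at least $\rho$.*

*(a) If $\rho\le2/3$, $0<\varepsilon<1$, $K\ge1$ and $N\ge(4/\varepsilon)\log(8K)$, then $M^*=1$.*

*(b) If $2/3<\rho<1$ and $0<\varepsilon\le\varepsilon_\rho$, there is a constant $c_\rho$ such that, for large $K$ and $N\ge c_\rho\log^3K$,*
$$
\frac{\varepsilon_\rho^2}{16}\sqrt K\le M^*\le c_\rho\sqrt K\log^7K .
$$

*Proof.* Part (a) is Proposition 2 applied to the whole ensemble. The lower bound in (b) is Theorem 1.

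For the upper bound, use Proposition 3 with $\eta=1-\rho$. Each class has probability $o(1)$, so we can select classes whose total probability lies between $\rho$ and $(1+\rho)/2$. Put all other objects in one further class, with signature $\Sigma_0$. That class has probability at least $(1-\rho)/2$, so Proposition 2 makes it selective for large $K$. □

**Remarks**

- **Both modules use the pooling of [1].** For uniform poses, energy pooling over the stored views of a template gives
$$\mathbb E_P\langle Y,TP\rangle^2=\|T^{\mathsf T}Y\|^2/d.$$
The class-specific module thresholds this number. For the generic module, first orthonormalize the columns of each view. The correlation between the pooled energies of two views, over Gaussian templates, is then $\operatorname{tr}(\Pi_Y\Pi_{Y'})/k$, which is their similarity under $\Sigma_0$.
- **Similar shape is not necessary.** The classes of Proposition 3 have probability at least a negative power of $K$. The estimate in the proof of Proposition 2, applied to the objects themselves, shows that two random members of a class have nearly orthogonal column spaces.

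## 5 Part III: An exact law for partially observed transformations

**Summary of Part III.** *We measure modularity by the entropy of the partition. To bound it, we observe an object's mean signature through Gaussian noise. High invariance forces a view to share much of the information so obtained. Projection limits that share to $\lambda$, up to a term depending on the probability of the class.*

Keep the setting of Part II, and assume that the poses are *isotropic*:
$$
\mathbb E\,PP^{\mathsf T}=\lambda I_d .
$$
This holds when $P=gP_0$ and $g$ is uniform in a compact group acting orthogonally and irreducibly. It also holds for cyclic translations of a $d$-pixel, $N$-channel image seen through a window of $k$ pixels. The latter is a partially observable transformation in the sense of [1, §3.4].

The *entropy* of a system is
$$
H=\sum_C\mu(C)\log\frac1{\mu(C)}\le\log M .
$$

### 5.1 Two tools

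Write $D$ for relative entropy, $I$ for mutual information, and $\gamma$ for standard Gaussian measure in any dimension.

**Projection.** If $X$ has law $\pi$, let $\pi_P$ be the law of $XP$. The entropy form of the geometric Brascamp–Lieb inequality (see [14]) states that
$$
\mathbb E_P\,D(\pi_P\|\gamma)\le\lambda\,D(\pi\|\gamma).\tag{5}
$$
We recall the reason. Projection commutes with the Ornstein–Uhlenbeck flow. Along that flow, let $G$ be the gradient of the log-density relative to $\gamma$. The relative Fisher information of the projected law is at most $\mathbb E\|GP\|^2$, whose mean over $P$ is $\lambda\mathbb E\|G\|^2$. Integrating in time gives (5).

Now let $X\sim\mu_S$ for a set $S$ of positive probability, and put $V=(XP,P)$. Let $U$ be any observation such that $P$ is independent of $(X,U)$. Applying (5) to the conditional law of $X$ given $U$ yields
$$
I(U;V)\le\mathbb E\,D\big(\mathrm{law}(XP\mid U,P)\,\|\,\gamma\big)\le\lambda\Big(I(U;X)+\log\frac1{\mu(S)}\Big).\tag{6}
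$$

**Gaussian observation.** Let $|F|\le1$, and put $U_t=tF(X)+B_t$, where $B$ is an independent Brownian motion. This is the observation process of stochastic localization [15]. Write $\hat F_t=\mathbb E[F(X)\mid U_t]$. The identity of Guo, Shamai and Verdú [16] is
$$
I(U_t;X)=\frac12\int_0^t\mathbb E|F(X)-\hat F_u|^2\,du .\tag{7}
$$
It also holds conditionally on $V$, and its integrand is nonincreasing.

Let $q_t$ be the density of $U_t$, and define
$$
\iota_t(x,u)=\log\frac{q_t(u\mid x)}{q_t(u)},\qquad j_t(x)=\mathbb E[\iota_t(x,U_t)\mid X=x].
$$
The mismatched version of (7), from [17], is
$$
j_t(x)=\frac12\int_0^t\mathbb E\big[|F(x)-\hat F_u|^2\mid X=x\big]\,du .
$$
In particular, $j_0=0$ and $j_t(x)$ is 2-Lipschitz in $t$. Finally, given $X=x$,
$$
\iota_t(x,U_t)=-\log\mathbb E_{X'}\exp\Big(\langle F(X')-F(x),B_t\rangle-\frac t2|F(X')-F(x)|^2\Big),
$$
where $X'$ is an independent object with the unconditioned law of $X$. This is a 2-Lipschitz function of $B_t$. The Gaussian Poincaré inequality gives
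$$
\operatorname{Var}(\iota_t\mid X)\le4t.\tag{8}
$$

### 5.2 The cost of one class

Put $r(\rho)=(\rho-\varepsilon)/(1-\varepsilon)$.

**Proposition 4.** *Fix $\lambda$ and $0\le\varepsilon<1$. For standard Gaussian objects and isotropic poses, every $(\varepsilon,K)$-selective module satisfies*
$$
\lambda\log\frac1{\mu(C)}\ge\big(r(\rho_C)-\lambda-o(1)\big)\log K .
$$
*As $K\to\infty$, the error term depends only on $K$, $\lambda$ and $\varepsilon$.*

*Proof.* Write $F=F_C$ and set
$$
\ell=\log K,\qquad\Delta=\ell^{2/3},\qquad\Gamma=\Big\lceil\frac{4\ell}{\lambda(1-\varepsilon)}\Big\rceil .
$$

*Step 1: select objects that reveal information at the same speed.* Form $q_t,\iota_t,j_t$ under $\mu_C$. Let $n(x)$ be the least positive integer $n\le\Gamma$ with $j_n(x)\ge\ell-4\Delta$, or $\Gamma$ if there is none. The Lipschitz bound gives
$$
j_{n(x)}(x)\le\ell-4\Delta+2 .
$$
The level sets of $n(\cdot)$ with $\mu_C$-probability below $\ell^{-2}$ have total probability $o(1)$. Hence some level set $S=\{x\in C:n(x)=n\}$ satisfies
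$$
\omega:=\mu_C(S)\ge\ell^{-2},\qquad\rho_S:=\int|F|^2d\mu_S\ge\rho_C-o(1).
$$

From now on $X\sim\mu_S$, and all conditional expectations and mutual informations refer to this law. We keep $q_n,\iota_n,j_n$ for the functions formed under $\mu_C$. Let $q^S$ be the new density of $U_n$. The new information density is
$$
\iota^S=\iota_n+\log(q_n/q^S)(U_n).
$$
By Markov's inequality, the last term exceeds $\Delta$ with probability at most $e^{-\Delta}$. Together with (8) and Chebyshev's inequality, this gives
$$
\Pr[\iota^S>\ell-2\Delta+2]\le4\Gamma/\Delta^2+e^{-\Delta}=o(1).\tag{9}
$$

*Step 2: selectivity survives the observation.* Let $X'$ be a conditionally independent copy of $X$ given $U_n$. The law of $(X,U_n,X')$ has density $e^{\iota^S}$ relative to the product of $\mu_S$ and the law of $(U_n,X')$. By (9) and selectivity,
$$
\mathbb E\,\varphi_C(X,X')\le o(1)+\frac{e^{\ell-2\Delta+2}}{\omega^2K}=o(1).
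$$
By (1), $\mathbb E|\hat F_n|^2=\mathbb E\langle F(X),F(X')\rangle\le\varepsilon+o(1)$. The same bound holds for every $t\le n$, since $\mathbb E|\hat F_t|^2$ is nondecreasing.

Define
$$
v_t=\mathbb E|F(X)-\hat F_t|^2,\qquad w_t=\mathbb E|\Sigma_C(XP)-\hat F_t|^2 .
$$
Then $w_t=1-\mathbb E|\hat F_t|^2$ and $w_t-v_t=1-\rho_S$. Consequently, uniformly for $t\le n$,
$$
w_t\ge1-\varepsilon-o(1),\qquad v_t/w_t\ge r',\tag{10}
$$
where $r'=r(\rho_C)-o(1)$. If $r'\le\lambda$ there is nothing to prove, so assume $r'>\lambda$.

*Step 3: a view shares a fraction $r'$ of the information.* Put $\tilde F_t=\mathbb E[F(X)\mid U_t,V]$. The signature is a function of $V$, and its conditional mean given $(X,U_t)$ is $F(X)$. Therefore
$$
\mathbb E\langle\tilde F_t-\hat F_t,\ \Sigma_C(XP)-\hat F_t\rangle=v_t .
$$
By Cauchy–Schwarz and (10),
$$\mathbb E|\tilde F_t-\hat F_t|^2\ge v_t^2/w_t\ge r'v_t.$$
The variables $U_n$ and $V$ are independent given $X$. Subtracting the conditional version of (7) from (7) thus gives
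$$
I(U_n;V)=\frac12\int_0^n\mathbb E|\tilde F_t-\hat F_t|^2\,dt\ge r'\,I(U_n;X).
$$
Combining this with (6), we obtain
$$
\lambda\log\frac1{\mu(S)}\ge(r'-\lambda)\,I(U_n;X).\tag{11}
$$

*Step 4: enough information has been revealed.* If $n<\Gamma$, use $q^S\le q_n/\omega$ to get
$$
I(U_n;X)=\mathbb E\,j_n(X)-D(q^S\|q_n)\ge\ell-4\Delta-2\log\ell .
$$
If $n=\Gamma$, then (10) gives $v_t\ge\lambda(1-\varepsilon)/2$ for large $K$, and (7) gives $I(U_n;X)\ge\ell$.

In both cases $I(U_n;X)\ge(1-o(1))\ell$. Substitute this in (11), and use $\mu(S)\ge\mu(C)/\ell^2$. □

### 5.3 The law

**Theorem 4.** *Consider standard Gaussian objects and isotropic poses, with fixed $d>k\ge1$ and $\lambda=k/d$. Fix $\rho,\varepsilon\in(0,1)$, and put $r=(\rho-\varepsilon)/(1-\varepsilon)$. Let $K\to\infty$ with $N\ge c\log^3K$, where $c$ is large enough in terms of the fixed parameters. The infimum of the entropy over $(\varepsilon,K)$-selective systems with invariance at least $\rho$ is*
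$$
H^*=\Big(\frac{(r-\lambda)_+}{\lambda}+o(1)\Big)\log K .
$$
*The lower bound holds for every $N\ge d$. If $r<\lambda$, one module suffices for large $K$.*

*Proof.* For the lower bound, average Proposition 4 over the classes. The function $r(\cdot)$ is affine and increasing, and $H\ge0$.

For the upper bound, put $\varepsilon_0=1/\log K$ and $r_0=r+\varepsilon_0(1-r)$. It suffices to build an $(\varepsilon_0,K)$-selective system with invariance at least $r_0$. Indeed, replace each of its signatures by
$$
\big(\sqrt\theta,\sqrt{1-\theta}\,\Sigma_C\big),\qquad 1-\theta=\frac{1-\varepsilon}{1-\varepsilon_0}.
$$
This sends similarity $\varepsilon_0$ to $\varepsilon$, and $r_0$ to $\rho$.

If $r<\lambda$, then $r_0<\lambda$ for large $K$, and Proposition 2 supplies a single module.

Otherwise put $\alpha=(r_0-\lambda)/(1-\lambda)$, which stays bounded away from $1$. Apply Proposition 3 with a small fixed $\eta$, and select classes of total probability between $\alpha$ and $\alpha+o(1)$. Give the remaining objects the signature $\Sigma_0$. It is selective on them by Proposition 2, since $\varepsilon_0N\ge c\log^2K$.

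The invariance is at least $\alpha+(1-\alpha)\lambda=r_0$. The entropy is at most
$$
(\alpha+o(1))\log\frac{4M}\eta+1=\Big(\alpha\,\frac{1-\lambda}\lambda+o(1)\Big)\log K=\Big(\frac{r-\lambda}\lambda+o(1)\Big)\log K .\qquad\square
$$

**Remark.** For rotation in depth, Theorem 4 locates the threshold at every fixed tolerance. One module suffices when $\rho<(2+\varepsilon)/3$. When $\rho>(2+\varepsilon)/3$, the number of modules must grow as a positive power of $K$.

## 6 Discussion

### 6.1 The main ideas

1. In the landmark model, the need for class-specific modules proposed in [1] holds for every architecture, once the required invariance passes an explicit threshold.
2. Below the threshold, a generic signature suffices. For rotation in depth at small tolerance, the least number of modules jumps from one to $K^{1/2+o(1)}$.
3. A nice class needs strong statistical dependence between depth and the visible coordinates. Resemblance between its members is neither necessary nor sufficient.
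4. Pooling over stored views of random templates, with normalization or a threshold, attains both the generic threshold and the class-specific exponent.

### 6.2 What remains under the carpet

- **Invariance is a stronger demand than recognition.** Under $\Sigma_0$, two views of one 3D object always have similarity at least $1/2$, while different objects have similarity near zero. In this noiseless model, that already permits recognition. The theorems give the price of a more nearly constant representation.
- **The class of an object is given.** This strengthens the lower bounds but is an assumption of the constructions. In Theorem 3(b), the class cannot be computed from a single view. If it could, the modules would merge into one signature with the same invariance and selectivity.
- **The ensembles are unstructured.** A world consisting of a few thin classes, such as symmetric objects, can need far fewer modules. The value $\sqrt K$ is not a prediction of the number of cortical areas.
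- **The images are idealized.** The lower bounds apply to any image determined by the projected landmarks. They do not cover shading or self-occlusion, which reveal depth, or textures that identify an object. The constructions use the landmark labels.

### 6.3 Directions for future research

The tolerance $\varepsilon_\rho$ in Theorem 3 is exponentially small in $1/(\rho-2/3)$. Theorem 4 covers all tolerances, but gives a smaller exponent for the number of modules. We do not know whether that number jumps to $K^{1/2+o(1)}$ immediately above $(2+\varepsilon)/3$ for every fixed $\varepsilon$. The logarithmic gap in Theorem 3 is also open, as is the threshold for opaque, shaded surfaces.
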